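# Minimax rates for many local extrema over Fourier ℓ₁ balls, and the limits of Gaussian process smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Yu and Vannucci (2021) asked for the optimal rate at which the $M$ local extrema of a regression function can be estimated, and how their Gaussian process estimator compares with it. We study this question for periodic functions in their smoothness class, a weighted $\ell_1$ ball of Fourier coefficients of order $\alpha\ge 7/2$, observed with Gaussian noise at $n$ uniform design points. The curvature near every stationary point is at least $\kappa$, where $\kappa$ lies in an explicit range that lets $M$ grow almost as fast as $n^{1/(2\alpha+2)}$. For every $j\le M$, the minimax rate for the average of the $j$ largest location errors is, up to constants,
$$\kappa^{-1}\{\log(eM/j)/n\}^{\frac{\alpha-1}{2\alpha+1}}\;j^{-\frac{3}{4\alpha+2}}.$$
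One estimator attains all these rates. It uses $\alpha$ and the radius of the ball, but neither $M$ nor $\kappa$. The mean error thus beats the lower bound for any single extremum by a factor of order $M^{3/(4\alpha+2)}$. In contrast, suppose the data select one of $D$ Gaussian priors, and the posterior mean must have at most $M$ local extrema. Then the worst-case gain of those extrema is at most of order $(\log 2D)^{3/(4\alpha+2)}$.

**Keywords:** Local extrema, minimax lower bound, Gaussian process, empirical Bayes, large sieve

## 1 Introduction

The peaks and troughs of a curve are often what an experiment is meant to measure, as with the latencies of event-related potentials. An oscillating curve has many of them. It is natural to ask whether locating them together is any different from locating them one at a time.

The theory for one extremum is classical. For smoothness $\alpha$ and nonzero curvature, the optimal rate is $n^{-\theta}$ with $\theta=(\alpha-1)/(2\alpha+1)$. See Hasminskii (1979) and Tsybakov (1990) for densities, and Müller (1985), Yoo and Ghosal (2019) and Akhavan et al. (2022) for regression. Multiscale methods handle an unknown number of extrema simultaneously, with logarithmic factors in their bounds (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001). In these results, additional extrema do not improve the accuracy.

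Li et al. (2021) developed a Gaussian process (GP) method for a fixed, unknown number $M$ of extrema. Their confidence intervals are built around the extrema of the posterior mean. Their finite-smoothness class, which they call a Hölder class, is defined by a weighted $\ell_1$ norm of basis coefficients. They close by raising three questions: what happens when $M$ diverges, whether knowing $M$ helps, and how their estimator compares with the optimal rate.

In this article we address these questions for that class with the Fourier basis and uniform design, under the smoothness and curvature conditions of Section 2.1. Put $\gamma=3/(4\alpha+2)$, and let $\kappa$ be the lower bound on curvature. No designated extremum can be located at a rate faster than $n^{-\theta}/\kappa$. The mean error over all extrema nevertheless has minimax rate $n^{-\theta}M^{-\gamma}/\kappa$. We find the rate for every intermediate average of the largest errors, with no logarithmic gap, and show that knowing $M$ does not improve it. We then show that a posterior mean with at most $M$ extrema can reach the optimal mean error only if it is selected from exponentially many Gaussian priors.

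The gain has a simple source. Moving $j$ extrema in independent directions costs about $\sqrt j$ times as much Fourier norm as moving one. A single sinusoid can move all of them cheaply, but its pattern of displacements belongs to a small family. Pooling data across the extrema detects such patterns.

Several ingredients have precedents. Linear estimators are known to be suboptimal over $\ell_1$ balls in global losses (Donoho and Johnstone, 1994). Giordano et al. (2022) and Agapiou and Wang (2024) use linearity of the posterior mean to prove lower bounds for Gaussian priors fixed in advance. Our bound concerns locations and permits the data to choose the prior. Our estimator has the form of the Dantzig selector (Candès and Tao, 2007) and of the polyhedral estimates of Juditsky and Nemirovski (2020). Its test functions come from Maurey's sampling argument (Pisier, 1981), which Rudelson and Vershynin (2008) applied to Fourier matrices. We are not aware of an earlier determination of the dependence on $j$ and $M$.

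**Organization.** Section 2 gives the model, the losses and the estimator. Section 3 states the minimax bounds and the bound for Gaussian priors. Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Methods

### 2.1 Regression with many local extrema

We observe
$$y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $[0,1)$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. The function $f$ is real and 1-periodic, and distances are measured on the circle $\mathbb R/\mathbb Z$. Write $e_k(x)=e^{2\pi\mathrm i kx}$, $f_k=\int_0^1 f\bar e_k$, and
$$\|f\|_\alpha=\sum_{k\in\mathbb Z}(1\vee|k|)^\alpha|f_k|.$$
This is equivalent to the norm of the class $H^\alpha$ in Section 3.5 of Li et al. (2021) when their basis is the Fourier basis. They assume $\alpha>9/2$. We fix $\alpha\ge7/2$ and $L>0$.

**Assumption A1.** $\|f\|_\alpha\le L$.

**Assumption A2.** The local extrema of $f$ on the circle are $0\le t_1<\dots<t_M<1$, where $M\ge2$ is even.

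**Assumption A3.** $|f''(x)|\ge\kappa$ whenever $|f'(x)|\le\kappa/M$.

Let $\mathcal F=\mathcal F(M,\kappa)$ be the class of functions satisfying A1–A3. Assumption A3 is a quantitative second derivative test, and it excludes stationary points that are not extrema. Both $M$ and $\kappa$ may depend on $n$, subject to the following condition.

**Assumption B.** $(M/n)^{(\alpha-2)/(2\alpha+1)}(\log n)^2\le\kappa\le LM^{2-\alpha}$.

The upper limit is necessary, up to a constant, for $\mathcal F$ to be nonempty; see Lemma 1(ii). Assumption B permits fixed $M$ and $\kappa$. It also permits $M$ as large as $n^{1/(2\alpha+2)}$ divided by a power of $\log n$. The class contains a multiple of $\sin(M\pi x)$, the oscillating example in the supplement of Li et al. (2021).

Throughout, $c$ and $C$ are positive constants depending only on $(\alpha,L,\sigma)$. The same is true of the threshold implicit in "for large $n$".

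### 2.2 Ordered errors

An estimator is a measurable random set $\hat T$. Let $E_1\ge\dots\ge E_M$ be the distances $\operatorname{dist}(t_m,\hat T)$ in decreasing order, and put
$$R_j=\frac1j\sum_{i=1}^jE_i,\qquad 1\le j\le M.$$
Thus $R_1$ is the largest error and $R_M$ is the mean error. The minimax lower bounds allow any $\hat T$ with at most $M$ points, so they also apply to estimators of the vector $(t_1,\dots,t_M)$.

Define
$$\ell_j=\log\frac{eM}{j},\qquad N_j=\Big(\frac{n}{j\ell_j}\Big)^{1/(2\alpha+1)},\qquad r_j=\Big(\frac{\ell_j}{n}\Big)^{\theta}j^{-\gamma}.$$
The sequence $r_j$ is decreasing, and
$$r_j=N_j^{1-\alpha}j^{-1/2}=(N_j^3\ell_j/n)^{1/2}.\tag{1}$$

### 2.3 A two-stage estimator

The estimator rests on a deterministic inequality. It controls the derivative of a function at many points through a limited number of linear tests.

**Proposition 1.** *Let $M\le n^{1/(2\alpha+2)}$. Suppose every arc of length $1/N_M$ contains at most $\alpha$ of the points $z_1,\dots,z_M$. There is a finite family $\mathcal U$ of real trigonometric polynomials, with weights $H_u\ge1$, such that*
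$$\|u\|_2=1,\qquad \|u\|_\infty^2H_u\le Cn,\qquad \sum_{u\in\mathcal U}e^{-H_u}\le3,\tag{2}$$
*and, for every real periodic $g$ with $\|g\|_\alpha<\infty$ and every set $S$ of $j$ indices,*
$$\frac1j\sum_{m\in S}|g'(z_m)|\le Cr_j\Lambda(g),\qquad \Lambda(g)=\|g\|_\alpha+\max_{u\in\mathcal U}\sqrt{n/H_u}\,|\langle g,u\rangle|.\tag{3}$$

Split the sample into halves. Let $Y_1(u)$ and $Y_2(u)$ be the averages of $y_iu(X_i)$ over the two halves. Put $N_*=n^{1/(2\alpha+1)}$ and $\zeta_\nu=N_*^{\nu-\alpha}\log n$ for $\nu=1,2$.

*Step 1.* Compute the pilot estimate $\tilde f=\sum_{|k|\le N_*}Y_1(\bar e_k)e_k$ and its stationary points $z_1,\dots,z_{\tilde M}$.

*Step 2.* Construct $\mathcal U$ for these points, with $\tilde M$ in place of $M$. Let $\hat f$ minimize
$$\max_{u\in\mathcal U}\sqrt{n/H_u}\,|Y_2(u)-\langle h,u\rangle|\tag{4}$$
over real periodic $h$ with $\|h\|_\alpha\le L$ and $\|(h-\tilde f)^{(\nu)}\|_\infty\le\zeta_\nu$ for $\nu=1,2$. Report the set $\hat T$ of local extrema of $\hat f$.

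The feasible set is convex and compact in $C^2$, so a measurable minimizer exists when it is nonempty. If it is empty, or the pilot points do not satisfy the hypotheses of Proposition 1, we report $\hat T=\emptyset$. The procedure uses $\alpha$ and $L$, but not $M$, $\kappa$ or $\sigma$.

## 3 Theoretical results

### 3.1 Minimax lower bounds

**Theorem 1.** *Suppose Assumption B holds and $n$ is large. The estimators below may depend on $M$ and $\kappa$.*

*(i) For every $1\le j\le M$ and every estimator with $|\hat T|\le M$,*
$$\sup_{f\in\mathcal F}\mathbb P_f(R_j\ge c\,r_j/\kappa)\ge1/16.$$

*(ii) For every $m$ and every estimator $\hat t$ of $t_m$,*
$$\sup_{f\in\mathcal F}\mathbb P_f(|\hat t-t_m|\ge c\,n^{-\theta}/\kappa)\ge1/4.$$

Part (ii) is the classical two-point bound, recorded for comparison.

### 3.2 Point and interval estimation

**Theorem 2.** *Suppose Assumption B holds and $n$ is large. Let $f\in\mathcal F$ and $w\ge1$. With probability at least $1-n^{-1}-6e^{1-w}$, the estimator of Section 2.3 has exactly $M$ points and*
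$$R_j\le Cw\,r_j/\kappa\qquad\text{for all }1\le j\le M.$$
*The same bounds hold for the errors under a one-to-one matching of estimated and true extrema.*

We call a rate minimax when it has lower and upper bounds of these two forms. So $r_j/\kappa$ is the minimax rate for $R_j$, whether or not $M$ is known. For power losses there are two regimes.

**Corollary 1.** *Under Assumption B, the minimax rate on $\mathcal F$ for $(M^{-1}\sum_mE_m^p)^{1/p}$ is*
$$\begin{cases}\kappa^{-1}n^{-\theta}M^{-\gamma},&1\le p<(4\alpha+2)/3,\\[2pt] \kappa^{-1}\{\log(eM)/n\}^{\theta}M^{-1/p},&(4\alpha+2)/3<p\le\infty,\end{cases}$$
*with constants that may also depend on $p$.*

**Remark 1.** The gain distinguishes $H^\alpha$ from the ordinary Hölder space. If A1 is replaced by a sufficiently large Hölder ball of order $\alpha$, Theorem 1(i) holds without the factor $j^{-\gamma}$. See the end of Section A.3.

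**Remark 2.** Apply Theorem 2 with $j=M$ and Markov's inequality. For large $n$, intervals of half-width $Cn^{-\theta}M^{-\gamma}/\kappa$ around the estimates contain at least 95% of the extrema, with probability at least 0.95. By Theorem 1(ii), a fixed-length interval covering a designated extremum with probability 0.95 throughout $\mathcal F$ has length at least $cn^{-\theta}/\kappa$.

The family $\mathcal U$ in Proposition 1 can have exponentially many members. A much smaller family loses at most a logarithmic factor in root mean square error.

**Proposition 2.** *In Step 2 one can instead use an explicit family of at most $n$ test functions. Under the conditions and with the probability of Theorem 2, the resulting estimator has $M$ points and*
$$\Big(M^{-1}\sum_mE_m^2\Big)^{1/2}\le Cw\sqrt{\log n}\;r_M/\kappa.$$

### 3.3 Gaussian process priors with data-driven tuning

An *affine smoother* is an estimator
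$$\hat\mu(x)=W_0(x)+\sum_{i=1}^nW_i(x)y_i,$$
where the $W_i$ are continuous on $(0,1)$. They may depend on the design and on $(n,M,\kappa,\alpha,L,\sigma)$, but not on the responses. The posterior mean of any GP prior with continuous mean and kernel has this form. The kernel need not be stationary or periodic.

**Theorem 3.** *Suppose Assumption B holds and $n$ is large. Let an arbitrary measurable rule use the data to select one of $D\ge1$ affine smoothers. Let $\hat T$ be the set of local extrema in $(0,1)$ of the selected fit. Then*
$$\sup_{f\in\mathcal F}\mathbb P_f\Big(|\hat T|>M\ \text{ or }\ R_M\ge c\,\kappa^{-1}n^{-\theta}\min\{M,\log 2D\}^{-\gamma}\Big)\ge\frac1{16}.$$

**Remark 3.** The case $D=1$ covers the estimators $\hat t_m$ in Lemma 2 and Theorem 3(ii) of Li et al. (2021), for every kernel and every deterministic regularization parameter. In the worst case, the fit has too many extrema or its mean error exceeds the minimax rate by a factor of at least $cM^\gamma$. Empirical Bayes over a hyperparameter grid of polynomial size gains at most a factor of order $(\log n)^\gamma$ over $n^{-\theta}/\kappa$. Attaining the minimax rate with at most $M$ extrema requires $\log 2D$ to be at least of order $M$.

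## 4 Discussion

On the classes $\mathcal F(M,\kappa)$, joint estimation improves the mean error by the factor $M^{3/(4\alpha+2)}$ over the one-point rate, and no estimator can do better. Knowledge of $M$ is not needed for this. The improvement comes from comparing the evidence at different extrema. Its exponent is small, equal to $3/22$ when $\alpha=5$, and we make no claim about its practical size.

The results assume periodicity, uniform design and nondegenerate stationary points. The upper bounds also require known $\alpha$ and $L$. We have not treated larger $M$, smoothness below $7/2$, or the critical power $p=(4\alpha+2)/3$.

Theorem 3 concerns the extrema of a posterior mean chosen from a finite list. It does not cover optimization over a continuum of hyperparameters, hierarchical mixtures, or pruning of a fit that has more than $M$ extrema. Whether a natural non-Gaussian prior attains the rates of Theorem 2 remains open.

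## Appendix A. Proofs

The sequence $j\ell_j$ increases from $\log(eM)$ to $M$. Hence Assumption B gives, for large $n$,
$$\kappa\ge N_M^{2-\alpha}(\log n)^2,\qquad M\le n^{1/(2\alpha+2)}\le N_M\le N_j\le N_*.\tag{5}$$

### A.1 Preliminary lemmas

**Lemma 1.** *Let $f\in\mathcal F$.*

*(i) Suppose $h$ is periodic and $C^2$, with $\|(h-f)'\|_\infty<\kappa/M$ and $\|(h-f)''\|_\infty<\kappa$. Then $h$ has exactly $M$ stationary points $t^h_m$. All are local extrema, and $\kappa|t^h_m-t_m|\le|(h-f)'(t^h_m)|$.*

*(ii) If an arc of length $d<1$ contains $\lceil\alpha\rceil-1$ extrema of $f$, then $\kappa\le Cd^{\alpha-2}$. In particular, $\kappa\le CM^{2-\alpha}$.*

*Proof.* (i) By A3, each component of $\{|f'|\le\kappa/M\}$ is an arc on which $f'$ runs monotonically between $-\kappa/M$ and $\kappa/M$. Each contains exactly one $t_m$. Outside these arcs, $h'\ne0$. On each arc, $h'$ is strictly monotone and changes sign. At its zero, $\kappa|t^h_m-t_m|\le|f'(t^h_m)|=|(h-f)'(t^h_m)|$.

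(ii) Put $p=\lceil\alpha\rceil-1$. By A1, $f^{(p)}$ is Hölder continuous of order $\alpha-p$ with constant $C$. By Rolle's theorem, each of $f'',\dots,f^{(p)}$ vanishes somewhere on the arc. Repeated integration gives $|f''|\le Cd^{\alpha-2}$ there. If $M>p$, some $p$ consecutive extrema lie in an arc of length at most $p/M$. If $M\le p$, use $\kappa\le\|f''\|_\infty\le C$. ∎

Both lower bounds perturb the function
$$f^\circ(x)=8\kappa(\pi M)^{-2}\sin(\pi Mx),$$
whose extrema are $x_m=(m-\tfrac12)/M$.

**Lemma 2.** *Suppose Assumption B holds, and $g$ is periodic and $C^2$ with $\|g'\|_\infty\le\kappa/(10M)$ and $\|g''\|_\infty\le\kappa$. Then $f=f^\circ+g$ satisfies A2 and A3, and*
$$t_m-x_m=-(-1)^mg'(x_m)/\kappa_m\quad\text{for some }\kappa_m\in[3\kappa,9\kappa].\tag{6}$$
*In particular, $|t_m-x_m|\le1/(30M)$. If also $\|g\|_\alpha\le L/2$, then $f\in\mathcal F$.*

*Proof.* The set $\{|(f^\circ)'|\le2\kappa/M\}$ consists of $M$ arcs around the $x_m$, and it contains $\{|f'|\le\kappa/M\}$. On these arcs $|\cos(\pi Mx)|\le\pi/4$, so $|\sin(\pi Mx)|>1/2$. Thus $3\kappa\le(-1)^mf''\le9\kappa$ on the $m$th arc, and $f'$ has opposite signs at its ends. This proves A2 and A3, and the mean value theorem gives (6). Finally, $\|f^\circ\|_\alpha=8\kappa(\pi M)^{-2}(M/2)^\alpha\le L/2$. ∎

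By (5), the two derivative conditions of Lemma 2 hold for large $n$ whenever
$$\|g'\|_\infty\le CN^{1-\alpha}\quad\text{and}\quad\|g''\|_\infty\le CN^{2-\alpha}\quad\text{for some }N\ge N_M.\tag{7}$$

For $f$ as in Lemma 2, fix $0<\delta\le1/(30M)$ and let $I_m=((m-1)/M,m/M)$. Say that $\hat T$ *hits* $m$ if $\hat T\cap I_m$ is a single point at distance less than $\delta/2$ from $t_m$. Otherwise it *misses* $m$.

**Lemma 3.** *If $|\hat T|\le M$ and $\hat T$ misses at least $b$ indices, then at least $b/2$ extrema are at distance at least $\delta/2$ from $\hat T$.*

*Proof.* Let $b_0$ be the number of such extrema. At most $b_0$ cells $I_m$ are empty. Since $|\hat T|\le M$, at most $b_0$ cells contain two or more points. Hence at most $2b_0$ indices are missed. ∎

### A.2 Proof of Proposition 1

It suffices to treat $j$ equal to a power of two. Indeed, for $j/2<j'\le j$, the average over $S$ is at most the average of its $j'$ largest terms, and $r_{j'}\le Cr_j$.

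For $v\in\mathbb R^M$, put $\hat v(k)=\sum_mv_me_k(z_m)$. Then
$$\sum_mv_mg'(z_m)=\sum_k2\pi\mathrm ik\,g_k\hat v(k).\tag{8}$$
Let $\mathcal V_j$ consist of the vectors with $j$ entries equal to $\pm1/j$ and all other entries zero. We have $|\mathcal V_j|\le(2eM/j)^j\le e^{2j\ell_j}$. We must bound (8) by $Cr_j\Lambda$ for all $v\in\mathcal V_j$, where $\Lambda=\Lambda(g)$.

We use the large sieve inequality (Montgomery and Vaughan, 1973). If the points are $d$-separated on the circle and $J$ is an interval of integers, then
$$\sum_{k\in J}|\hat v(k)|^2\le(|J|+d^{-1})\sum_mv_m^2.$$
Greedy coloring splits our points into at most $2\alpha$ sets, each $1/N_M$-separated. Therefore
$$\sum_{|k|\le2K}|\hat v(k)|^2\le CK\sum_mv_m^2\qquad(K\ge N_M).\tag{9}$$

Consider a sequence $(a_k)$ supported on $|k|\le2K$, with $a_{-k}=\bar a_k$. To *include it with weight $H$* means to add the real function $\sum_k2\pi\mathrm ik\,a_k\bar e_k$, normalized in $L^2$, to $\mathcal U$ with weight $H$. Zero functions are omitted. For an included sequence,
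$$\Big|\sum_k2\pi\mathrm ik\,g_ka_k\Big|\le C\Lambda K\Big(\frac Hn\sum_k|a_k|^2\Big)^{1/2}.\tag{10}$$

Write $N=N_j$. We split (8) into three frequency ranges.

**Step 1: low frequencies.** For each $v\in\mathcal V_j$, include $\hat v(k)\mathbf 1\{|k|<N\}$ with weight $3j\ell_j$. By (9), (10) and (1), these frequencies contribute at most $C\Lambda(N^3\ell_j/n)^{1/2}=C\Lambda r_j$.

**Step 2: intermediate frequencies.** For each integer $b\ge0$ with $16^b\le j$, put
$$\rho=2^b,\qquad K=\rho N,\qquad s=j/\rho^4,\qquad J_K=\{k:K\le|k|<2K\}.$$
Here $s$ is a positive integer and $\ell_s\le\ell_j+3b$.

Given $v\in\mathcal V_j$, sample $s$ indices independently and uniformly from its support. Let $\bar v$ be the average of the corresponding coordinate vectors, each given the sign of $v$. Then $\hat{\bar v}(k)$ is an average of $s$ independent variables of modulus one with mean $\hat v(k)$. By Hoeffding's inequality, its 32nd central absolute moment is at most $Cs^{-16}$. We can therefore assign to $v$ a realization $\bar v$ with
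$$\sum_{k\in J_K}|\hat v(k)-\hat{\bar v}(k)|^{32}\le CKs^{-16}.$$
The number of possible realizations is at most $\binom{2M+s-1}{s}\le e^{3s\ell_s}$.

Group the vectors of $\mathcal V_j$ by their assigned realization, and choose one representative from each group. Let $v^*\in\mathcal V_j$ represent $v$, and put $\Delta=\hat v-\hat v^*$. The triangle inequality gives
$$\sum_{k\in J_K}|\Delta(k)|^{32}\le CKs^{-16}.\tag{11}$$
We use $v^*$ in place of $\bar v$ because its squared Euclidean norm is only $1/j$. With $\tau=\rho^{1/4}s^{-1/2}$, decompose on $J_K$
$$\hat v=\hat v^*+\Delta\mathbf 1\{|\Delta|>\tau\}+\Delta\mathbf 1\{|\Delta|\le\tau\}.$$

Include the first term, once for each representative, with weight $4s\ell_s+b\le C(1+b)s\ell_j$. By (9) and (10), its contribution is at most
$$C\Lambda\Big\{\frac{K^3}{j}\cdot\frac{(1+b)s\ell_j}{n}\Big\}^{1/2}=C\Lambda r_j\sqrt{1+b}\,\rho^{-1/2}.$$

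Include the second term, for each $v\in\mathcal V_j$, with weight $3j\ell_j+b$. By (11), its squared $\ell_2$ norm is at most $CKs^{-16}\tau^{-30}=CKs^{-1}\rho^{-15/2}$. Its contribution is at most
$$C\Lambda\Big\{\frac{K^3\rho^{-15/2}}{s}\cdot\frac{(1+b)j\ell_j}{n}\Big\}^{1/2}=C\Lambda r_j\sqrt{1+b}\,\rho^{-1/4}.$$

The third term needs no test. Since $\|g\|_\alpha\le\Lambda$ and $\alpha\ge7/2$, it contributes at most
$$C\Lambda K^{1-\alpha}\tau=C\Lambda r_j\rho^{13/4-\alpha}\le C\Lambda r_j\rho^{-1/4}.$$
Summing the three bounds over $b$ gives $C\Lambda r_j$.

**Step 3: high frequencies.** All remaining frequencies satisfy $|k|>j^{1/4}N$. Since $|\hat v|\le1$, they contribute at most $C\Lambda(j^{1/4}N)^{1-\alpha}\le C\Lambda r_j$. This proves (3).

**Step 4: the weights.** The three kinds of included sequences contribute to $\sum_ue^{-H_u}$ at most
$$\sum_{j\ge1}e^{-j},\qquad\sum_{s\ge1,\,b\ge0}e^{-s-b},\qquad\sum_{j\ge1,\,b\ge0}e^{-j-b}.$$
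Each sum is less than one. Every weight is at most $5M$, and every degree is at most $2M^{1/4}N_*$. A trigonometric polynomial of degree $d$ and unit norm has $\|u\|_\infty^2\le2d+1$. Since $M\le n^{1/9}$ and $N_*\le n^{1/8}$, (2) follows. ∎

### A.3 Proof of Theorem 1

**Step 1: the prior.** Choose $j$ disjoint groups of $q=\lfloor M/j\rfloor$ indices. Independently in each group, pick one index and one sign uniformly. This defines $\omega\in\{-1,0,1\}^M$, with $2q$ possibilities in each group. Note that $\ell_j\le3\log(2q)$.

Fix $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi'(0)=1$. Let $N=N_j$ and $a=\eta r_j$, where $\eta\in(0,1)$ is a small constant. Put
$$g_\omega(x)=\frac aN\sum_m\omega_m\psi\{N(x-x_m)\}.$$
The supports are disjoint because $N\ge M$. Thus (7) holds, and $g_\omega'(x_m)=a\omega_m$.

Let $\hat\psi$ be the Fourier transform of $\psi$. The $k$th Fourier coefficient of $g_\omega$ is
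$$aN^{-2}\hat\psi(k/N)\sum_m\omega_m\bar e_k(x_m).$$
The last sum has second absolute moment $j$. The rapid decay of $\hat\psi$ and (1) give
$$\mathbb E\|g_\omega\|_\alpha\le CaN^{\alpha-1}\sqrt j=C\eta.$$
For small $\eta$, Lemma 2 and Markov's inequality show that $f^\circ+g_\omega\in\mathcal F$ with prior probability at least $15/16$.

**Step 2: testing within a group.** Condition on the values of $\omega$ in all other groups. Compare each of the $2q$ possible data distributions with the one in which this group has no bump. The Kullback–Leibler divergence is
$$\frac{na^2\|\psi\|_2^2}{2\sigma^2N^3}\le C\eta^2\ell_j\le C\eta^2\log(2q).$$
Let $p$ be the average success probability of any rule for identifying $\omega$ in this group. By data processing, $\operatorname{kl}(p,1/(2q))\le C\eta^2\log(2q)$, where $\operatorname{kl}$ is the divergence between Bernoulli laws. Also
$$\inf_{q\ge1}\frac{\operatorname{kl}(3/4,1/(2q))}{\log(2q)}>0.$$
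Hence $p\le3/4$ for small $\eta$. Any rule therefore errs in at least $j/4$ groups on average. So it errs in at least $j/8$ groups with probability at least $1/8$.

**Step 3: reduction to locations.** Put $\delta=a/(9\kappa)$, which is at most $1/(30M)$ by (5). By (6), $t_m=x_m$ when $\omega_m=0$. Otherwise $|t_m-x_m|\ge\delta$, on a side determined by $\omega_m$. Thus $\omega_m$ can be read from $\hat T$ whenever $m$ is hit.

By Step 2, at least $j/8$ indices are missed with probability at least $1/8$. Lemma 3 then gives $R_j\ge\delta/32$. Removing the prior mass outside $\mathcal F$ proves (i).

For (ii), use one bump at $x_m$ with a random sign, $N=N_*$ and $a=\eta N_*^{1-\alpha}$. Both functions lie in $\mathcal F$ for small $\eta$. As in Step 2, the sign is identified with probability at most $3/4$. An estimate within distance less than $a/(9\kappa)$ of $t_m$ would identify it. ∎

For Remark 1, take $N=(n/\ell_j)^{1/(2\alpha+1)}\ge N_M$ and $a=\eta N^{1-\alpha}$. Disjointness of the supports bounds the ordinary Hölder norm of every $g_\omega$ by $C\eta$, and that of $f^\circ$ is at most $C$. Steps 2 and 3 are unchanged.

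### A.4 Proofs of Theorem 2 and Corollary 1

For real $u$ with $\|u\|_2=1$ and integers $p\ge2$, the bound $\|f\|_\infty\le L$ gives $\mathbb E|y_iu(X_i)|^p\le p!\,C^p\|u\|_\infty^{p-2}$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then yields, for $Y=Y_1$ or $Y_2$ and all $x>0$,
$$\mathbb P_f\Big\{|Y(u)-\langle f,u\rangle|>C\big(\sqrt{x/n}+\|u\|_\infty x/n\big)\Big\}\le2e^{-x}.\tag{12}$$

**Step 1: the pilot.** Let $\nu\in\{1,2\}$. The bias of $\tilde f^{(\nu)}$ is at most $CN_*^{\nu-\alpha}$. Its value at a point is $Y_1(u)$ for a real function $u$ with $\|u\|_2\le CN_*^{\nu+1/2}$ and $\|u\|_\infty\le CN_*^{1/2}\|u\|_2$.

Apply (12) with $x=3\log n$ at $\lceil10N_*\rceil$ equally spaced points. A trigonometric polynomial $P$ of degree at most $N_*$ satisfies $\|P'\|_\infty\le2\pi N_*\|P\|_\infty$, so $\|P\|_\infty$ is at most twice its largest absolute value on this grid. With probability at least $1-n^{-1}$, therefore,
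$$\|(\tilde f-f)^{(\nu)}\|_\infty\le CN_*^{\nu-\alpha}\sqrt{\log n}\le\zeta_\nu,\qquad\nu=1,2.$$
Condition on a first half-sample for which this holds.

By (5), $2\zeta_1<\kappa/M$ and $2\zeta_2<\kappa$ for large $n$. Lemma 1(i) gives $\tilde M=M$ and, after relabeling, $|z_m-t_m|\le\zeta_1/\kappa\le1/N_M$. By Lemma 1(ii) and (5), an arc of length $3/N_M$ contains fewer than $\alpha$ true extrema. So the pilot points satisfy the hypotheses of Proposition 1. Moreover, $f$ is feasible in (4).

**Step 2: refinement.** Apply (12) to $Y_2$ with $x=wH_u$, and use (2). The criterion (4) at $h=f$ is at most $Cw$, except with probability
$$2\sum_ue^{-wH_u}\le6e^{1-w}.$$
Off this exceptional event, $g=\hat f-f$ satisfies $\Lambda(g)\le Cw$ and $\|g^{(\nu)}\|_\infty\le2\zeta_\nu$.

By Lemma 1(i), $\hat f$ has exactly $M$ extrema $\hat t_m$, and $|\hat t_m-z_m|\le3\zeta_1/\kappa$. Hence
$$\kappa|\hat t_m-t_m|\le|g'(\hat t_m)|\le|g'(z_m)|+6\zeta_1\zeta_2/\kappa.\tag{13}$$
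Assumption B and $\alpha\ge7/2$ give
$$\zeta_1\zeta_2/\kappa\le n^{-\theta}M^{-(\alpha-2)/(2\alpha+1)}\le r_M\le r_j.$$
Averaging (13) over any $j$ indices and applying (3) proves Theorem 2. ∎

For Corollary 1, use $E_j\le R_j\le Cwr_j/\kappa$. If $\gamma p<1$, comparison with $\int_0^1\{\log(e/x)\}^{\theta p}x^{-\gamma p}\,dx$ gives $M^{-1}\sum_jr_j^p\le C_pr_M^p$. If $\gamma p>1$, then $\sum_jr_j^p\le C_pr_1^p$. The case $p=\infty$ is $R_1$. Conversely, the loss is at least $\max\{R_M,M^{-1/p}R_1\}$, so Theorem 1(i) supplies both lower bounds. ∎

### A.5 Proof of Proposition 2

Use the notation of Section A.2 with $N=N_M$, and give every test the weight $\log n$. For each $m$, include $e_k(z_m)\mathbf 1\{|k|<N\}$. For each $K=\rho N$ with $\rho=2^b\le M^{1/4}$ and each $l\in J_K$, include $\hat v\mathbf 1_{J_K}$ for the two vectors
$$v_m=M^{-1}\cos(2\pi lz_m),\qquad v_m=M^{-1}\sin(2\pi lz_m).$$
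For large $n$ there are at most $n$ tests, and (2) holds.

By (10), the frequencies $|k|<N$ contribute at most $C\Lambda r_M\sqrt{\log n}$ to each $|g'(z_m)|$. The frequencies beyond the last block contribute at most $C\Lambda r_M$, as in Step 3 of Section A.2.

Let $G$ be the part of $g'$ with frequencies in $J_K$. By (9) and (10),
$$\frac1M\sum_mG(z_m)^2=\sum_{l\in J_K}2\pi\mathrm il\,g_l\cdot\frac1M\sum_me_l(z_m)G(z_m)\le C\Lambda^2K^{1-\alpha}\Big(\frac{K^3\log n}{Mn}\Big)^{1/2}.$$
The right side equals $C\Lambda^2r_M^2\rho^{5/2-\alpha}\sqrt{\log n}$, and its square root is summable over $b$. Thus the root mean square of the $g'(z_m)$ is at most $C\Lambda r_M\sqrt{\log n}$. Use this in place of (3) in Section A.4. ∎

### A.6 Proof of Theorem 3

Let $s=\lceil C_1\log2D\rceil$, where $C_1\ge1$ is an absolute constant chosen in Step 5. If $s>M$, then $\min\{M,\log2D\}\ge cM$. The claim then follows from Theorem 1(i) with $j=M$, after replacing $\hat T$ by a fixed set whenever $|\hat T|>M$. Assume henceforth that $s\le M$.

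We draw a random sum of $s$ sinusoids and show that each smoother follows it accurately with probability exponentially small in $s$. A union bound then covers every selection rule.

**Step 1: the prior.** Put
$$N=(n/s)^{1/(2\alpha+1)}\ge N_M,\qquad a=\eta N^{1-\alpha}s^{-1/2}=\eta n^{-\theta}s^{-\gamma},\qquad\delta=\frac a{9\kappa},$$
with $\eta\in(0,1)$ small. By (5), $\delta\le1/(30M)$. Let $\mathcal K$ consist of $M\lceil N/M\rceil$ consecutive integers starting at $\lceil N\rceil$. Then $\mathcal K\subset[N,3N]$, and a uniform element of $\mathcal K$ is uniform modulo $M$.

Draw $k_1,\dots,k_s$ uniformly from $\mathcal K$, and draw $\omega\sim N(0,I_{2s})$. Let $g$ have mean zero and derivative
$$g'(x)=\frac a{\sqrt s}\sum_{i=1}^s\{\omega_{2i-1}\cos(2\pi k_ix)+\omega_{2i}\sin(2\pi k_ix)\}.$$
Generate the data from $f=f^\circ+g$. If $|\omega|^2\le20s$, then $\|g\|_\alpha\le C\eta$ and (7) holds, so $f\in\mathcal F$ for small $\eta$.

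Also draw auxiliary indices $m_1,\dots,m_s$ uniformly from $\{1,\dots,M\}$. All these draws are independent of each other, of the design and of the noise.

**Step 2: a hit reveals a sign.** Fix one smoother $\hat\mu$. With the convention $\operatorname{sign}0=1$, define
$$\xi_m=(-1)^m\operatorname{sign}\Big[\big\{\hat\mu(x_m+\tfrac\delta2)-\hat\mu(x_m)\big\}\big\{\hat\mu(x_m+\tfrac1{3M})-\hat\mu(x_m+\tfrac1{4M})\big\}\Big].$$
Suppose $|\omega|^2\le20s$, the extrema of $\hat\mu$ hit $m$, and $|g'(x_m)|\ge a$. A continuous function with exactly one local extremum in $I_m$ is strictly monotone on each side of it, in opposite directions. By (6), this extremum lies in $(x_m+\delta/2,x_m+1/(4M))$ if $t_m>x_m$, and to the left of $x_m$ if $t_m<x_m$. In both cases, (6) gives $\xi_m=\operatorname{sign}g'(x_m)$.

Write $(g'(x_{m_l}))_{l\le s}=aB\omega$. The $s\times2s$ matrix $B$ has rows of unit length. Let $\phi(x)=\min\{1,(-1-x)_+\}$, and let $\beta>0$ be its mean under the standard normal law. Put
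$$F=\sum_{l=1}^s\phi\{\xi_{m_l}(B\omega)_l\}.$$
When $|\omega|^2\le20s$, a hit index contributes zero. Hence
$$F\le\#\{l:m_l\text{ is missed}\}.\tag{14}$$

**Step 3: an event common to all smoothers.** The $(l,l')$ entry of $BB^T$ is $s^{-1}\sum_i\cos\{2\pi k_i(m_l-m_{l'})/M\}$. Given $m_l\ne m_{l'}$, its summands are independent and centered. Therefore, in Frobenius norm,
$$\mathbb E\|BB^T\|_F^2\le s+s^2(M^{-1}+s^{-1})\le3s.$$
Split the singular value decomposition as $B=B_1+B_2$, where $B_2$ keeps the singular values above a constant $C_0$. Then $\|B_1\|\le C_0$ and
$$\mathbb E|B_2\omega|^2=\mathbb E\|B_2\|_F^2\le3s/C_0^2.$$

Let $\Gamma$ be the empirical Gram matrix of the functions $\sqrt2\cos(2\pi kx)$ and $\sqrt2\sin(2\pi kx)$, $k\in\mathcal K$. It satisfies $\mathbb E\|\Gamma-I\|_F^2\le CN^2/n\to0$. By Markov's inequality, for a large absolute $C_0$ and large $n$, the event
$$\mathcal E=\Big\{\|\Gamma\|\le2,\quad|\omega|^2\le20s,\quad\|B_2\|_F\le\beta\sqrt s/8,\quad|B_2\omega|\le\beta\sqrt s/8\Big\}$$
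has probability at least $3/4$.

Fix $B$ with $\|B_2\|_F\le\beta\sqrt s/8$. For the moment, replace the signs in $F$ by arbitrary deterministic signs. Then $F$ has mean $\beta s$. Define $F_1$ in the same way with $B_1$ in place of $B$.

We have $|F-F_1|\le\sqrt s\,|B_2\omega|$, so $\mathbb EF_1\ge7\beta s/8$. Also, $F_1$ is $C_0\sqrt s$-Lipschitz in $\omega$. Gaussian concentration gives
$$\mathbb P_\omega\big(F\le\beta s/2,\ |B_2\omega|\le\beta\sqrt s/8\big)\le\mathbb P_\omega(F_1\le5\beta s/8)\le e^{-4c_1s},\tag{15}$$
where $c_1=\beta^2/(128C_0^2)$.

**Step 4: the actual signs carry little information.** Condition on the design, the frequencies and the auxiliary indices. The signs $\xi_{m_l}$ depend on $y$ through at most $2s$ linear forms. Let $\Pi$ be the orthogonal projection onto the span of their coefficient vectors in $\mathbb R^n$. It does not depend on the frequencies or on $\omega$.

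The signs are functions of $Z=\Pi\{y-f^\circ(X)\}/\sigma$. Given $\omega$, this vector is $N(A\omega,I)$ on the range of $\Pi$, where $A\omega=\Pi g(X)/\sigma$. The columns $A_{2i-1}$ and $A_{2i}$ depend on the frequencies only through $k_i$. If $\|\Gamma\|\le2$, summing over an orthonormal basis of the range of $\Pi$ gives
$$\mathbb E_{k_i}\big(|A_{2i-1}|^2+|A_{2i}|^2\big)\le\frac{a^2}{s\sigma^2(2\pi N)^2}\cdot\frac{2sn}{|\mathcal K|}\le C\eta^2.\tag{16}$$

We now use a density comparison familiar from Bayesian online prediction (Kakade and Ng, 2004). Let $p_\omega$ and $\bar p$ be the densities of $N(A\omega,I)$ and $N(0,I+\lambda AA^T)$, with $\lambda=10/c_1$. The identity
$$z^T(I+\lambda AA^T)^{-1}z=\min_v\{|z-Av|^2+|v|^2/\lambda\}$$
implies
$$p_\omega(z)\le\bar p(z)\,e^{|\omega|^2/(2\lambda)}\det(I+\lambda A^TA)^{1/2}.$$
On $\mathcal E$, the exponential factor is at most $e^{c_1s}$. By Hadamard's inequality, the determinant factor is at most
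$$\prod_{i=1}^s\Big\{1+\frac\lambda2\big(|A_{2i-1}|^2+|A_{2i}|^2\big)\Big\}.$$

After $p_\omega$ is replaced by $\bar p$, the signs are independent of $\omega$, so (15) applies. Next average the product over the independent frequencies using (16), and then over the design and the auxiliary indices. For small $\eta$, this gives
$$\mathbb P(\mathcal E,\ F\le\beta s/2)\le e^{-4c_1s}\,e^{c_1s}\,(1+C\lambda\eta^2)^s\le e^{-2c_1s}.\tag{17}$$

**Step 5: the union bound.** The set of indices missed by a smoother does not depend on $m_1,\dots,m_s$. Condition on $f$ and the data, and suppose that $|\omega|^2\le20s$ and that the smoother misses fewer than $\beta M/4$ indices. By (14) and Hoeffding's inequality, $F>\beta s/2$ then has probability at most $e^{-\beta^2s/8}$.

Combine this with (17). The probability that $\mathcal E$ occurs and some smoother misses fewer than $\beta M/4$ indices is at most
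$$D\big(e^{-2c_1s}+e^{-\beta^2s/8}\big)\le1/4,$$
provided $C_1$ is large enough.

With probability at least $1/2$, therefore, $|\omega|^2\le20s$ and every smoother misses at least $\beta M/4$ indices. So for some fixed $f\in\mathcal F$, every smoother misses that many indices with $\mathbb P_f$-probability at least $1/2$. On this event, whichever smoother is selected, either $|\hat T|>M$ or Lemma 3 gives
$$R_M\ge\beta\delta/16\ge c\,\kappa^{-1}n^{-\theta}(\log2D)^{-\gamma}.$$
Since $\log2D\le s\le M$, the theorem follows. ∎
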